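# Near-Optimal Use of a Deterministic Solver in Optimization Problems with Imprecise Probabilities

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper deals with discrete optimization problems on $n$ elements whose nonnegative costs are given by $K$ scenarios. The probability of each scenario is known only up to an interval, and the worst expected cost is minimized. Kasperski and Zieliński approximated this problem within $R=(U-L)/(1-L)$ whenever its deterministic version is polynomially solvable, where $L$ and $U$ are the sums of the lower and upper probability bounds. Under the same assumption, an algorithm with ratio $\min\{\rho,\sqrt n\}$ is given, where $\rho\le R$ depends only on the intervals. The main result is that this algorithm adapts to every scenario set. Fix the scenarios and intervals, and suppose that some method, which sees the feasible set only through $Q$ calls to a deterministic solver, has ratio $\beta$ for all feasible sets. Then the algorithm has ratio $O(\beta\log 2\rho+\sqrt{\beta\log 2Q})$ on these data. The worst-case ratio $\min\{\rho,\sqrt n\}$ is optimal up to a factor $1+o(1)$ among such methods with $2^{o(\sqrt n)}$ calls. The guarantees extend to approximate solvers that accept all nonnegative costs, and to the conditional value at risk.**

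## I. Introduction

Many problems of discrete optimization ask for a cheapest member of a family $\Phi$ of subsets of an $n$-element set. Paths, spanning trees, assignments and cuts are typical examples. Uncertain element costs are often described by a list of $K$ scenarios. The min-max criterion judges a solution by its worst scenario [1], and it can be approximated within $K$ if the deterministic problem is polynomially solvable [2]. A less pessimistic model attaches a probability interval $[l_j,u_j]$ to each scenario [3], [4] and minimizes the largest expected cost consistent with these intervals.

Kasperski and Zieliński [5] studied this model for an arbitrary polynomially solvable problem. Their main theorem gives the ratio $R=(U-L)/(1-L)\le K$, where $L=\sum_j l_j$ and $U=\sum_j u_j$. The ratio becomes $\gamma R$ if the deterministic problem is approximable within $\gamma$. Their algorithm aggregates the scenarios into one cost vector and calls a deterministic solver once. Aggregation is also used for representative scenarios [6], belief functions [7] and ordered weighted averages [8].

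Better ratios are known for particular problems under the min-max criterion. Matroid bases admit $O(\log K/\log\log K)$ [9]. Shortest paths on $N$ nodes admit $O(\sqrt{N\log K/\log\log K})$ in polynomial time [10] and $O(\log N\log K)$ in quasi-polynomial time [11]. Connectivity augmentation admits $O(\log K)$ [12]. These algorithms rely on the structure of $\Phi$.

We keep the generality of [5] and ask how much a deterministic solver can achieve. We construct one polynomial algorithm with two guarantees.

The first is the ratio $\min\{\rho,\sqrt n\}$, where $\rho\le R$ is defined in Section II (Theorem 1). It is never worse than the ratio of [5], and it stays bounded as scenarios are added. With a $\gamma$-approximate solver that accepts all nonnegative costs, it becomes $\min\{\gamma\rho,\sqrt{\gamma n}\}$. The constant in this ratio cannot be improved with $2^{o(\sqrt n)}$ calls to an exact solver (Theorem 4). Under the Exponential Time Hypothesis, there is a polynomially solvable problem for which no polynomial algorithm of any kind has ratio $o(\sqrt n)$ (Theorem 5).

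The second guarantee is our main result (Theorem 2). A worst-case ratio says little about the scenario set actually at hand. We therefore fix arbitrary scenarios and intervals, and compare our algorithm with every method that works for all $\Phi$ and sees $\Phi$ only through the solver. Such a method may be designed for these very data and may use unlimited computation. If it makes polynomially many calls to an exact solver, our ratio exceeds its ratio by a factor at most logarithmic in the input size. The algorithm of [5] can lose a factor of $n/2$ in the same comparison. We are not aware of an earlier guarantee of this kind.

Several of our tools are borrowed. Factors of order $\sqrt n$ are familiar from ellipsoidal approximations of submodular functions and of maxima of linear functions [13], [14]. For the min-max criterion, a ratio of this order can be derived from them. Our proof is closer to the separation of large and small fractional values in [10]. We use the convex decomposition of Carr and Vempala [15], which Elbassioni [16] applied in black-box reductions for robust problems. Splitting costs at a threshold is standard in stochastic load balancing [17], [18]. Hiding a random set from an oracle is a technique used in [19], and replacing the oracle by a list-decodable code is an idea of Dobzinski and Vondrák [20]. The new step is to turn any poor output of our algorithm into a lower bound for all solver-based methods on the same data.

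Section II fixes the notation. Section III contains the algorithm, its two guarantees and the lower bounds. Section IV treats the upper $\alpha$-mean with arbitrary lower probability bounds, a case left open in [5]. Section V lists some remaining questions.

## II. Preliminaries

An instance of a deterministic problem $\mathcal P$ has an element set $E=[n]$ and a nonempty family $\Phi\subseteq 2^E$ of solutions. We write $\chi_X$ for the characteristic vector of $X$, $w(X)=\sum_{i\in X}w_i$, and $z^+=\max\{z,0\}$.

For a given rational $\gamma\ge1$, a *$\gamma$-solver* maps every rational vector $w\ge0$ to a solution $X\in\Phi$ with $w(X)\le\gamma\min_{Y\in\Phi}w(Y)$. Thus $\mathcal P$ is polynomially solvable exactly when it has a polynomial 1-solver.

Element $i$ has cost $c_{ij}\ge 0$ under scenario $j\in[K]$. After scaling, these costs are integers. The rational bounds $0\le l_j\le u_j\le1$ satisfy $L\le1\le U$ and define
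$$\mathbb P=\Big\{p:\ \sum_j p_j=1,\ \ l_j\le p_j\le u_j \text{ for } j\in[K]\Big\}.$$
As in [5], we may assume $u_j\le 1-L+l_j$, which does not change $\mathbb P$. Then $R\le K$ if $L<1$, and $l=u$ if $L=1$. We call $(E,c,l,u)$ the *uncertainty data*. They do not include $\Phi$.

For $x\in\mathbb R^n_+$ put
$$y_j(x)=\sum_i c_{ij}x_i,\qquad V(x)=\max_{p\in\mathbb P}\sum_j p_j\,y_j(x).$$
For a set $X$ we write $y_j(X)$ and $V(X)$ in place of $y_j(\chi_X)$ and $V(\chi_X)$. The function $V$ is monotone, subadditive and positively homogeneous. We study
$$\text{Min-Exp }\mathcal P:\qquad \mathrm{OPT}=\min_{X\in\Phi}V(X).$$

Define
$$\rho=\min\Big\{r\ge1:\ \sum_j\max\{l_j,u_j/r\}\le1\Big\}.\tag{1}$$

*Proposition 1:* If $L<1$, then $\rho\le R$, and if $L=1$, then $\rho=1$. The vector $p^\circ$ with $p^\circ_j=\max\{l_j,u_j/\rho\}$ belongs to $\mathbb P$. For all $x\ge0$,
$$V(x)\le\sum_j u_j\,y_j(x)\le\rho V(x).\tag{2}$$

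*Proof:* The case $L=1$ is immediate, so let $L<1$. The sum in (1) is continuous and nonincreasing in $r$. It equals $U\ge1$ at $r=1$, and at $r=R$ it is at most $\sum_j(l_j+(u_j-l_j)/R)=1$. Hence $\rho\le R$ and the sum equals 1 at $r=\rho$, so $p^\circ\in\mathbb P$. Now (2) follows from $p\le u\le\rho p^\circ$ for all $p\in\mathbb P$. ■

The two parameters can be far apart. For $K\ge2$, the bounds $l_j=\frac{K-2}{K(K-1)}$ and $u_j=\frac2K$ give $R=K$ and $\rho=2$.

We next define the methods with which our algorithm is compared.

*Definition 1:* Fix uncertainty data and $\gamma$, and let $\beta,Q\ge1$. A *$(\beta,Q)$-method* is a randomized procedure that knows the data, has unlimited computing power, and accesses $\Phi$ only through at most $Q$ possibly adaptive calls to a $\gamma$-solver. For every nonempty $\Phi\subseteq2^E$ and every $\gamma$-solver for $\Phi$, it must output, with probability at least $1/2$, a solution $X\in\Phi$ with $V(X)\le\beta\cdot\mathrm{OPT}$.

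For instance, the algorithm of [5] is a $(\gamma R,1)$-method.

We use the Chernoff bound in the following form. If $Z$ is a sum of independent variables with values in $[0,\Delta]$, $\mathbf E[Z]\ge\mu>0$ and $0<\varepsilon<1$, then
$$\Pr[Z<(1-\varepsilon)\mu]\le\exp\big(-\varepsilon^2\mu/(2\Delta)\big).\tag{3}$$

## III. The Expected Cost Criterion

If $L=1$, then $V$ is linear and Min-Exp $\mathcal P$ is a deterministic problem. In this section we assume $L<1$.

### A. An LP Relaxation

For a target value $\tau\ge0$ put
$$t=\frac{\tau}{1-L},\qquad h_i=\sum_j(u_j-l_j)(c_{ij}-t)^+ .$$
Let $B_\tau$ be the set of all $x\in[0,1]^n$ such that
$$V(x)\le\tau,\qquad h\cdot x\le\tau,\qquad x_i=0\ \text{ whenever } V(\{i\})>\tau.\tag{4}$$
Dualizing the maximum in $V$ describes $B_\tau$ as the projection of a linear system of polynomial size. Hence a vertex of $B_\tau$ maximizing a given linear function can be found in polynomial time. The second constraint in (4) limits costs that are large but unlikely. It is needed only for Theorem 2.

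*Lemma 1:* If $X\subseteq E$ and $V(X)\le\tau$, then $\chi_X\in B_\tau$.

*Proof:* Only $h(X)\le\tau$ needs an argument. Let $J=\{j:y_j(X)>t\}$. If $\sum_{j\in J}(u_j-l_j)\ge1-L$, then some $p\in\mathbb P$ puts mass at least $1-L$ on $J$. This gives $V(X)>(1-L)t=\tau$, a contradiction.

So $\sum_{j\in J}(u_j-l_j)<1-L$, and some $p\in\mathbb P$ has $p_j=u_j$ for all $j\in J$. For $j\notin J$ and $i\in X$ we have $c_{ij}\le t$. Therefore
$$h(X)\le\sum_{j\in J}(u_j-l_j)\,y_j(X)\le V(X)\le\tau.\qquad■$$

A *certificate for $\tau$* consists of a point $x\in B_\tau$, solutions $X_1,\dots,X_m\in\Phi$, and positive numbers $\lambda_1,\dots,\lambda_m$ with sum 1, such that
$$\sum_{k}\lambda_k\chi_{X_k}\le\gamma x.\tag{5}$$
By (4) and (5), every element $i$ of every $X_k$ satisfies $V(\{i\})\le\tau$. Certificates can be found by the method of [15].

*Lemma 2:* Given $\tau$ and a polynomial $\gamma$-solver, one can in polynomial time either find a certificate for $\tau$ or conclude that $\tau<\mathrm{OPT}$.

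*Proof:* Apply the ellipsoid method to the following system in the variables $(w,z)$:
$$w\ge0,\qquad \gamma\,w\cdot x\le z\ \ (x\text{ a vertex of }B_\tau),\qquad w(X)\ge z+1\ \ (X\in\Phi).$$
Each inequality has polynomial encoding length, and the first two groups can be separated exactly. If the current point satisfies them, call the solver on $w$ and obtain $X$. If $w(X)<z+1$, we have a violated inequality.

Otherwise every $Y\in\Phi$ satisfies $\gamma w(Y)\ge w(X)>z$, so $\chi_Y\notin B_\tau$. By Lemma 1 we stop and conclude that $\tau<\mathrm{OPT}$.

If this never happens, then after polynomially many steps the generated inequalities, together with $w\ge0$, form an infeasible system [21, Ch. 6]. Let $x^a$ be the generated vertices and $X_k$ the generated solutions. By Farkas' lemma there are $\nu,\lambda\ge0$ with
$$\sum_a\nu_a=\sum_k\lambda_k=1,\qquad \sum_k\lambda_k\chi_{X_k}\le\gamma\sum_a\nu_ax^a.$$
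They can be computed by linear programming. Put $x=\sum_a\nu_ax^a$ and discard the solutions with $\lambda_k=0$. ■

### B. Approximation Algorithm

Let $D$ be a common denominator of all $l_j$ and $u_j$, and let $C=\sum_{i,j}c_{ij}$. The coordinates of the vertices of $\mathbb P$ are multiples of $1/D$. Hence $\mathrm{OPT}$ is a multiple of $1/D$ in $[0,C]$.

*Algorithm A* performs a binary search over these multiples, using Lemma 2. It maintains a lower end that is smaller than $\mathrm{OPT}$, initially $-1/D$, and an upper end that has a certificate, initially $C$. When the ends differ by $1/D$, the upper end $\tau$ satisfies $\tau\le\mathrm{OPT}$. The algorithm returns the solution $\hat X$ of smallest value $V$ in the certificate for $\tau$.

*Theorem 1:* If $\mathcal P$ has a polynomial $\gamma$-solver, then Algorithm A runs in polynomial time and
$$V(\hat X)\le\min\{\gamma\rho,\sqrt{\gamma n}\}\cdot\mathrm{OPT}.$$
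In particular, if $\mathcal P$ is polynomially solvable, then Min-Exp $\mathcal P$ is approximable within $\min\{\rho,\sqrt n\}\le\frac{U-L}{1-L}$.

*Proof:* We bound the average $\sum_k\lambda_kV(X_k)$, which is at least $V(\hat X)$. By (2) and (5),
$$\sum_k\lambda_kV(X_k)\le\sum_k\lambda_k\sum_ju_j\,y_j(X_k)\le\gamma\sum_ju_j\,y_j(x)\le\gamma\rho\tau.$$

For any $a>0$ we have, coordinatewise,
$$\chi_{X_k}\le ax+\sum_{i\in X_k}(1-ax_i)^+\chi_{\{i\}}.$$
Hence $V(X_k)\le a\tau+\tau\sum_{i\in X_k}(1-ax_i)^+$. Averaging and using (5), we obtain
$$\sum_k\lambda_kV(X_k)\le a\tau+\gamma\tau\sum_{i\in E}x_i(1-ax_i)^+\le\Big(a+\frac{\gamma n}{4a}\Big)\tau.$$
The choice $a=\sqrt{\gamma n}/2$ gives $\sqrt{\gamma n}\,\tau$. ■

The bound $\gamma\rho$ alone also holds for the algorithm of [5], by combining (2) with inequality (13) of that paper. The bound $\sqrt{\gamma n}$ does not, since the tight example of [5] has ratio $K=n/2$.

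### C. Comparison with an Arbitrary Solver-Based Method

Suppose that all solutions in a certificate are expensive. We will sample a random set $H$ from the point $x$. This set is cheap under $V$, yet any fixed linear cost almost always makes some expensive set an acceptable answer for the solver. The solver can therefore keep $H$ hidden. The next two lemmas make this precise.

*Lemma 3:* Let $\tau>0$, $x\in B_\tau$ and $s>0$. Let $H$ contain each element $i$ independently with probability $\min\{1,sx_i\}$. Then
$$\mathbf E[V(H)]\le(5s+\ln\rho)\,\tau.$$

*Proof:* Write $y_j=y_j(x)$. Fix $j$, and put
$$Z=\frac1t\sum_{i\in H}\min\{c_{ij},t\},\qquad \mu=\frac{sy_j}{t},\qquad a=2\mu+\ln\rho.$$
The variable $Z$ is a sum of independent variables in $[0,1]$ and has mean at most $\mu$. Thus $\mathbf E[e^Z]\le e^{(e-1)\mu}\le e^{2\mu}$. Since $(z-a)^+\le e^{-a}(e^z-1)$ for $z,a\ge0$, we get
$$\mathbf E[(Z-a)^+]\le\frac{1-e^{-2\mu}}{\rho}\le\frac{2\mu}{\rho}.$$
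Let $\xi_j=\sum_{i\in H}(c_{ij}-t)^++t(Z-a)^+$, which is nonnegative. Then
$$y_j(H)\le2sy_j+t\ln\rho+\xi_j,\qquad \mathbf E[\xi_j]\le s\sum_ix_i(c_{ij}-t)^++\frac{2sy_j}{\rho}.\tag{6}$$

For $p\in\mathbb P$ write $p=l+(p-l)$ and apply (6) to the second part. This part has total mass $1-L$, and $\sum_j(p_j-l_j)y_j\le\tau-\sum_jl_jy_j$. Maximizing over $p$ gives
$$V(H)\le\sum_jl_j\,y_j(H)+2s\Big(\tau-\sum_jl_jy_j\Big)+\tau\ln\rho+\sum_j(u_j-l_j)\xi_j.$$
Since $\mathbf E[y_j(H)]\le sy_j$, the first two terms together have expectation at most $2s\tau$. By (6), (4) and (2), the last term has expectation at most
$$s\,h\cdot x+\frac{2s}{\rho}\sum_ju_jy_j\le3s\tau.\qquad■$$

*Lemma 4:* Let $0<v\le V(E)$, let $\mathcal T=\{T\subseteq E:V(T)\ge v\}$, and let $\theta(w)=\min_{T\in\mathcal T}w(T)$. Suppose that a random set $H$ satisfies
$$\Pr[\gamma w(H)<\theta(w)]\le\eta\quad\text{for every } w\ge0.\tag{7}$$
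If a $(\beta,Q)$-method exists, then $\Pr[\beta V(H)<v]\le\frac12+(Q+1)\eta$.

*Proof:* For each $w$ fix a set $T(w)\in\mathcal T$ of weight $\theta(w)$. Run the method on $\Phi=\mathcal T\cup\{H\}$. Let the solver return $H$ if $\gamma w(H)<\theta(w)$, and $T(w)$ otherwise. This is a $\gamma$-solver for $\Phi$.

Fix the random choices of the method, and consider the reference run in which every call $w$ is answered by $T(w)$. This is a valid run for the family $\mathcal T$, so it makes at most $Q$ calls. Its calls and its output $Y$ do not depend on $H$. By (7), the actual run differs from it with probability at most $Q\eta$.

If $Y\notin\mathcal T$, then no subset of $Y$ lies in $\mathcal T$, so $\theta(\chi_{E\setminus Y})\ge1$. Applying (7) to $w=\chi_{E\setminus Y}$ gives $\Pr[H=Y]\le\eta$. Consequently, the probability that the method outputs $H$ and $H\notin\mathcal T$ is at most $(Q+1)\eta$.

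If $\beta V(H)<v$, then either this event occurs or the method fails. It fails with probability at most $1/2$. ■

We can now prove the main result.

*Theorem 2:* Fix any uncertainty data with $L<1$ and any $\gamma$. If a $(\beta,Q)$-method exists for them, then for every $\Phi$ and every $\gamma$-solver, Algorithm A returns a solution with
$$V(\hat X)\le\Big(8\beta(10+\ln\rho)+36\sqrt{\gamma\beta\ln(5Q+5)}\Big)\cdot\mathrm{OPT}.$$

*Proof:* Consider the final certificate, for which $\tau\le\mathrm{OPT}$. We may assume $V(\hat X)>0$. Then $\tau>0$, because the proof of Theorem 1 gives $V(\hat X)\le\gamma\rho\tau$. Put
$$\kappa=\frac{V(\hat X)}{\tau},\qquad \Lambda=\ln(5Q+5),\qquad s=2+\frac{32\gamma\Lambda}{\kappa}.$$
Every $X_k$ satisfies $V(X_k)\ge\kappa\tau$. We claim that
$$\kappa\le8\beta(5s+\ln\rho).\tag{8}$$
This is clear if $s>\kappa/4$, so assume $s\le\kappa/4$. Take $H$ from Lemma 3, and take $v=\kappa\tau/2$ in Lemma 4. The set $F=\{i:sx_i\ge1\}$ satisfies $\chi_F\le sx$, so $V(F)\le s\tau\le\kappa\tau/4$.

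We verify (7). Fix $w\ge0$ and write $\theta=\theta(w)$. There is nothing to prove if $\theta=0$. Otherwise put $\Delta=4\theta/\kappa$ and
$$w'_i=\begin{cases}0&\text{if }i\in F,\\ \min\{w_i,\Delta\}&\text{if }i\notin F.\end{cases}$$

We first show that $w'(X_k)\ge\theta$ for every $k$. Let $G=\{i\in X_k\setminus F:w_i>\Delta\}$. If $|G|\ge\kappa/4$, then $w'(X_k)\ge|G|\Delta\ge\theta$. Otherwise let $T=X_k\setminus(F\cup G)$. Each element of $G$ has value at most $\tau$, so subadditivity gives
$$V(T)\ge V(X_k)-V(F)-|G|\tau\ge\kappa\tau/2.$$
Thus $T\in\mathcal T$, and $w'(X_k)\ge w'(T)=w(T)\ge\theta$.

By (5) it follows that $\gamma\,w'\cdot x\ge\theta$. Since $w'$ vanishes on $F$,
$$\mathbf E[w'(H)]=s\,w'\cdot x\ge s\theta/\gamma.$$
Now $w\ge w'$ and $s\ge2$, so (3) yields
$$\Pr[\gamma w(H)<\theta]\le\Pr\Big[w'(H)<\frac{s\theta}{2\gamma}\Big]\le\exp\Big(-\frac{s\kappa}{32\gamma}\Big)\le e^{-\Lambda}.$$
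Hence (7) holds with $(Q+1)\eta=1/5$, and Lemma 4 gives $\Pr[\beta V(H)<v]\le7/10$.

If (8) were false, Lemma 3 would give $v>4\beta\,\mathbf E[V(H)]$. Markov's inequality would then give $\Pr[\beta V(H)<v]\ge3/4$, a contradiction. This proves (8).

Substituting $s$ into (8), we obtain
$$\kappa\le8\beta(10+\ln\rho)+\frac{1280\,\gamma\beta\Lambda}{\kappa}.$$
For positive numbers, $\kappa\le a+b/\kappa$ implies $\kappa\le a+\sqrt b$. Since $\sqrt{1280}<36$, the theorem follows. ■

Algorithm A does not use $\beta$ or $Q$, so the bound holds for all methods simultaneously. For example, let $\gamma=1$. If any aggregated cost vector guarantees the ratio $\beta$ on the given data, however hard that vector is to find, then Algorithm A guarantees $O(\beta\log2\rho)$.

The algorithm of [5] has no such property. In the data of [5, Table I], $E$ is the disjoint union of two $K$-element sets $E'$ and $E''$, and
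$$V(X)=(1-L)\big(|X\cap E'|+\min\{1,|X\cap E''|\}\big).$$
Call an exact solver twice, with cost 1 on $E'$, and with cost first 0 and then $K+1$ on $E''$. The better answer is optimal for every $\Phi$. So a $(1,2)$-method exists, whereas the algorithm of [5] has ratio $K=n/2$ on these data.

### D. Smaller Ratios

Any smaller ratio can be reached with more calls. The argument follows the fingerprint technique of Kleitman and Winston [22].

*Theorem 3:* If $\mathcal P$ has a polynomial $\gamma$-solver, then for every rational $r\ge1$, Min-Exp $\mathcal P$ can be approximated within $r$ using at most $(n+1)(er)^{n/r}$ calls and polynomial time per call.

*Proof:* Consider the following procedure, which reads a string of bits. It keeps disjoint sets $I$ and $O$, initially empty, and works in rounds.

A round begins by calling the solver on $\chi_O$. If the answer $X$ meets $O$, the procedure stops. Otherwise it records $X$, finds $p\in\mathbb P$ attaining $V(X)$, and puts $d_i=\sum_jp_jc_{ij}$. It then scans $X\setminus I$ in nonincreasing order of $d_i$. For each element it reads one bit, and adds the element to $I$ if the bit is 1 and to $O$ otherwise. The round is *completed* as soon as the fraction of ones among the bits read in this round is below $1/r$, and then a new round begins. If the scan ends without this happening, the procedure stops. At most $n$ bits are read and at most $n+1$ calls are made.

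Suppose that each bit tells whether the element belongs to a fixed optimal solution $X^*$. Then $I\subseteq X^*$ and $O\cap X^*=\emptyset$, so the solver always returns a set avoiding $O$. If $V(X)>r\cdot\mathrm{OPT}$, then $d(X)>r\,d(X^*)$, and hence
$$d(X\setminus I)\ge d(X)-d(I)>r\,d(X^*\setminus I)\ge r\,d\big((X\setminus I)\cap X^*\big).$$
If every prefix of the scan had a fraction of ones at least $1/r$, summation by parts would give $r\,d((X\setminus I)\cap X^*)\ge d(X\setminus I)$. So the round is completed.

At most $n$ rounds can be completed, so a solution of value at most $r\cdot\mathrm{OPT}$ is eventually recorded. All bits read before that moment belong to completed rounds, so at most $n/r$ of them are ones. It therefore suffices to run the procedure on all strings of length $n$ with at most $n/r$ ones, and to return the best recorded solution. There are at most $(er)^{n/r}$ such strings. ■

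### E. Tightness of the Bounds

*Theorem 4:* Let $2\le k\le g$ and $b\ge1$ be integers, let $R\in[1,k]$ be rational, let $\gamma=g/k$, and let $0<\varepsilon<1$. There are uncertainty data with $n=kbg$, $L=0$ and $\rho=U=R$ such that every $(\beta,Q)$-method with
$$\beta<\Big(1-\varepsilon-\frac1{bg}\Big)\gamma\rho$$
satisfies $Q+1\ge\frac12\exp(\varepsilon^3kb/2)$.

*Proof:* Divide $E$ into groups $E_1,\dots,E_k$, and divide each group into $b$ cells of $g$ elements. Scenario $j\in[k]$ has cost 1 on $E_j$, cost 0 elsewhere, and the interval $[0,R/k]$. Let $H$ contain one uniformly random element of each cell, chosen independently. Then $V(H)=b$.

Put $M=\lfloor(1-\varepsilon)bg\rfloor$ and $v=MR/k$. The assumption on $\beta$ gives $\beta V(H)<v$, and in particular $M\ge1$. Every $M$-element subset of a group belongs to the family $\mathcal T$ of Lemma 4.

Fix $w\ge0$ with $\theta=\theta(w)>0$, and put
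$$\mu=\frac{\theta}{1-\varepsilon},\qquad \Delta=\frac{\mu}{\varepsilon bg},\qquad w'_i=\min\{w_i,\Delta\}.$$
We show that $w'(E_j)\ge\mu$ for each $j$. The $M$ lightest elements of $E_j$ weigh at least $\theta$ in total, so the heaviest of them has weight $\omega\ge\theta/M$. Each of the other $bg-M\ge\varepsilon bg$ elements weighs at least $\omega$. If $\omega\ge\Delta$, then $w'(E_j)\ge\varepsilon bg\Delta=\mu$. If $\omega<\Delta$, then
$$w'(E_j)\ge\theta+(bg-M)\frac{\theta}{M}=\frac{bg}{M}\,\theta\ge\mu.$$

Thus $\mathbf E[w'(H)]=w'(E)/g\ge\mu/\gamma$. By (3),
$$\Pr[\gamma w(H)<\theta]\le\exp\Big(-\frac{\varepsilon^2\mu}{2\gamma\Delta}\Big)=\exp(-\varepsilon^3kb/2).$$
Lemma 4 now gives $1\le\frac12+(Q+1)\exp(-\varepsilon^3kb/2)$. ■

For $b=1$ and $R=k$ we have $\gamma\rho=\sqrt{\gamma n}$, so the constants in both terms of Theorem 1 are optimal.

For exact solvers, Theorem 4 covers all values of the parameters. Given $n\ge4$ and a rational $\rho>1$, take
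$$R=\min\{\rho,\lfloor\sqrt n\rfloor\},\qquad k=g=\lceil R\rceil,\qquad b=\lfloor n/k^2\rfloor.$$
Then $kb\ge n/(2k)\ge\sqrt n/2$. Unused elements, and zero-cost scenarios with lower bound 0, raise the parameters to the given $n$ and $\rho$ without changing the value of any solution. Hence, for fixed $\varepsilon$ and large $n$, a ratio below $(1-2\varepsilon)\min\{\rho,\sqrt n\}$ requires $2^{\Omega(\sqrt n)}$ calls.

Similarly, the choice $R=2r$ and $\varepsilon=1/4$ shows that a ratio $r\le\frac12\min\{\rho,\lfloor\sqrt n\rfloor\}$ requires $2^{\Omega(n/r)}$ calls. So the exponent in Theorem 3 is optimal up to a factor $O(\log2r)$.

The square-root term in Theorem 2 is also unavoidable. On the data with $b=1$ and $R=k=g=\sqrt n$, Theorem 3 gives a $(1,2^{O(n)})$-method, while every method with polynomially many calls has ratio at least $(1-o(1))\sqrt n$.

Theorem 4 concerns methods that see $\Phi$ only through a solver. The order $\sqrt n$ remains optimal when the description of $\Phi$ is available. Recall that the Exponential Time Hypothesis (ETH) [23] asserts that, for some $\delta>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$.

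*Theorem 5:* There is a polynomially solvable problem $\mathcal P^*$ such that Min-Exp $\mathcal P^*$ is not approximable within $o(\sqrt n)$ unless ETH fails, and is not approximable within $n^{1/2-\delta}$ for any fixed $\delta>0$ unless P = NP.

*Proof:* An instance of $\mathcal P^*$ consists of a 3-CNF formula $\varphi$ with $\nu$ variables, a positive integer $d$, and the explicitly listed set $E=\mathbb F_q\times\mathbb F_q$. Here $q=2^\ell\ge8d$ and $d\ell\ge\nu$. Put $r=\lfloor q/(4d)\rfloor\ge2$. There are two kinds of solutions:

- the $r$-element subsets of a column $\{a\}\times\mathbb F_q$;
- the graphs $\{(a,f(a)):a\in\mathbb F_q\}$ of those polynomials $f$ of degree less than $d$ whose first $\nu$ coefficient bits satisfy $\varphi$.

To solve $\mathcal P^*$ for costs $w\ge0$, select the $r$ cheapest elements in each column. Let $T$ be the set of all selected elements, and let $\theta$ be the smallest total cost selected in one column. Then $\theta$ is the optimal cost among solutions of the first kind, and each element outside $T$ costs at least $\theta/r$. A graph of cost below $\theta$ therefore has more than $q-r\ge3q/4$ points in $T$.

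Given $N$ distinct points of $\mathbb F_q^2$, the Guruswami–Sudan algorithm [24] lists, in time polynomial in $N$ and $q$, all polynomials of degree at most $d$ passing through more than $\sqrt{dN}$ of them. Here $\sqrt{d|T|}=\sqrt{dqr}\le q/2$. So we can list all candidate graphs, test their feasibility, and return a cheapest solution. Thus $\mathcal P^*$ is polynomially solvable.

Now create one scenario per column, with cost 1 on that column, cost 0 elsewhere, and the interval $[0,1]$. Graphs have value 1, and the other solutions have value $r$. An algorithm with ratio below $r$ thus decides whether $\varphi$ is satisfiable. Note that $n=q^2$ and $r\ge\sqrt n/(8d)$.

For the first claim, fix any constant $d$ and take $\ell=\lceil\nu/d\rceil$. A ratio $o(\sqrt n)$ is below $r$ for large $\nu$. So 3-SAT would be solved in time $2^{O(\nu/d)}\mathrm{poly}(\nu)$, where the constant in the exponent does not depend on $d$. This contradicts ETH.

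For the second claim, assume $\delta<1/2$. Take $d=\nu$, and let $q$ be the smallest power of 2 with $q\ge8\nu^{1/\delta}$. The reduction is polynomial, and $r\ge q^{1-\delta}/8>n^{1/2-\delta}$ for large $\nu$. ■

## IV. The Upper α-Mean Criterion

Let $\alpha\in[0,1)$ be rational, and allow $L=1$. By [5, (20)], the largest upper $\alpha$-mean (conditional value at risk) over $\mathbb P$ is
$$V_\alpha(x)=\max_{q\in\mathcal Q}\sum_jq_j\,y_j(x),$$
where
$$\mathcal Q=\Big\{q\ge0:\ \sum_jq_j\le1,\ \ (1-\alpha)q\le p\text{ for some }p\in\mathbb P\Big\}.$$
We have relaxed $\sum_jq_j=1$ to an inequality, which does not change the maximum because costs are nonnegative. Put
$$u_j^*=\min\Big\{1,\frac{u_j}{1-\alpha}\Big\},\qquad U^*=\sum_ju_j^*,\qquad \rho_\alpha=\max\{\rho,U^*\}\le K.$$
In [5] the ratio $U^*$ was obtained under the assumption that all $l_j=0$. In that case $\rho_\alpha=U^*$.

*Theorem 6:* If $\mathcal P$ has a polynomial $\gamma$-solver, then for arbitrary probability intervals, $\min_{X\in\Phi}V_\alpha(X)$ is approximable within $\min\{\gamma\rho_\alpha,\sqrt{\gamma n}\}$. If the uncertainty data admit a $(\beta,Q)$-method for the criterion $V_\alpha$, then the same algorithm has ratio
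$$O\big(\beta\log2\rho_\alpha+\sqrt{\gamma\beta\log2Q}\big)$$
on these data.

*Proof:* The function $V_\alpha$ is monotone, subadditive and positively homogeneous, and it is the value of a linear program of polynomial size. For a set $X$, this program is solved by filling the most expensive scenarios first. Hence $V_\alpha(X)$ is a multiple of $1/((1-\alpha)D)$, where $D$ is a common denominator of $\alpha$ and the bounds, and the binary search applies. Beyond these facts, Lemmas 2 and 4 and Theorems 1 and 2 use only (2), Lemma 1 and Lemma 3. We prove their counterparts.

*Counterpart of (2).* Every $q\in\mathcal Q$ satisfies $q\le u^*$. Also $u^*/\rho_\alpha\in\mathcal Q$, since its coordinates sum to at most 1 and $(1-\alpha)u^*/\rho_\alpha\le u/\rho\le p^\circ$. Therefore
$$V_\alpha(x)\le\sum_ju_j^*\,y_j(x)\le\rho_\alpha V_\alpha(x).\tag{9}$$

*Counterpart of Lemma 1.* Put
$$a^1_j=\min\Big\{1,\frac{l_j}{1-\alpha}\Big\},\quad a^2_j=u_j^*-a^1_j,\quad m_1=1,\quad m_2=\min\Big\{1,\frac{1-L}{1-\alpha}\Big\}.$$
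For $b=1,2$ let $\mathcal Q^b=\{q:0\le q\le a^b,\ \sum_jq_j\le m_b\}$. If $L=1$, then $a^2=0$ and we omit the index $b=2$ throughout.

Clearly $\mathcal Q^1\subseteq\mathcal Q$. For $q\in\mathcal Q^2$, the vector $l+(1-\alpha)q$ is at most $u$ and has sum at most 1, so it can be raised to a member of $\mathbb P$. Thus $\mathcal Q^2\subseteq\mathcal Q$.

Put $t_b=\tau/m_b$ and $h^b_i=\sum_ja^b_j(c_{ij}-t_b)^+$. Define $B_\tau$ as in (4), with $V_\alpha$ in place of $V$ and with the constraints $h^b\cdot x\le\tau$, $b=1,2$, in place of $h\cdot x\le\tau$.

Let $V_\alpha(X)\le\tau$ and $J=\{j:y_j(X)>t_b\}$. If $\sum_{j\in J}a^b_j\ge m_b$, then some member of $\mathcal Q^b$ puts mass $m_b$ on $J$, which gives $V_\alpha(X)>\tau$. So the restriction of $a^b$ to $J$ lies in $\mathcal Q^b$, and
$$h^b(X)\le\sum_{j\in J}a^b_j\,y_j(X)\le\tau.$$
Hence $\chi_X\in B_\tau$.

*Counterpart of Lemma 3.* Let $q\in\mathcal Q$, with $(1-\alpha)q\le p\in\mathbb P$. Split it as $q^1+q^2$, where $q^1_j=\min\{q_j,a^1_j\}$. Then $q^1\in\mathcal Q^1$ and $q^2\le a^2$. Since $q_j\le1$, we also have
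$$q^2_j=\Big(q_j-\frac{l_j}{1-\alpha}\Big)^+\le\frac{p_j-l_j}{1-\alpha},$$
so $q^2\in\mathcal Q^2$.

The derivation of (6) is valid with $t_b$ and $\rho_\alpha$ in place of $t$ and $\rho$. Let $\xi^b_j$ be the resulting variables. Applying (6) to each part $q^b$ and maximizing over $q$ gives
$$V_\alpha(H)\le2s\tau+2\tau\ln\rho_\alpha+\sum_b\sum_ja^b_j\xi^b_j.$$
By (6) and (9), the last sum has expectation at most
$$s(h^1+h^2)\cdot x+\frac{2s}{\rho_\alpha}\sum_ju^*_j\,y_j(x)\le4s\tau.$$
Thus $\mathbf E[V_\alpha(H)]\le(6s+2\ln\rho_\alpha)\tau$.

The proof of Theorem 1 now applies with (9) in place of (2). The proof of Theorem 2 applies with (8) replaced by $\kappa\le8\beta(6s+2\ln\rho_\alpha)$, which gives the stated bound. ■

## V. Conclusion

For every polynomially solvable problem, the ratio $(U-L)/(1-L)$ for the worst expected cost can be replaced by $\min\{\rho,\sqrt n\}$. This is asymptotically the best worst-case ratio obtainable with $2^{o(\sqrt n)}$ calls to a deterministic solver. On each individual scenario set and system of intervals, the same algorithm is within a logarithmic factor of every general method that makes polynomially many calls. Both guarantees extend to the upper $\alpha$-mean, with $\rho_\alpha$ in place of $\rho$.

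We do not know whether the factor $\ln\rho$ in Theorem 2 can be removed in polynomial time. The theorem compares only methods that see $\Phi$ through a solver, so algorithms for a particular problem may do better. It is also open whether a similar comparison holds for more general sets of distributions, such as those defined by belief functions [7], since Lemma 3 uses the interval structure of $\mathbb P$.
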